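\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[2]{\left\Vert #1\right\Vert_{1,(#2)}}

\begin{document}

\title{Sketching ordered moments by cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lyons and Oberhauser proved that the ordered moments of a stream, up to
order $M$, can be sketched in one pass with
$O(\epsilon^{-M}\log\frac1\delta)$ memory units. We give a short proof that
needs neither hashing nor probability. It also gives more: the sketch never
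fails, and $O(M^2/\epsilon)$ units suffice.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The streaming problem}
We read events $(\lambda_1,a_1),\ldots,(\lambda_L,a_L)$ one at a time. Each
consists of a positive weight and a letter from a large finite alphabet $A$.
For a word $w$, the \emph{ordered moment} $\Phi_w$ is a weighted count of the
occurrences of $w$ as a subsequence of the stream. For example, if $a\ne b$,
then
\[
\Phi_{ab}=\sum_{i<j}\lambda_i\lambda_j\,1_{a_i=a,\ a_j=b}.
\]
There are too many words to keep a counter for each. The problem is to
maintain a small summary from which $\Phi_w$ can be estimated for every word
of length at most $M$.

\subsection{Sketching}
The main theorem of Lyons and Oberhauser \cite[Theorem 10]{LO} provides such a
summary. With probability greater than $1-\delta$, its error at $w$ is at most
$\epsilon$ times the total weight of the words of that length. Their method is
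to hash $A$ into a small alphabet several times and to store all moments of
the hashed streams.

We instead use the cancellation rule of Misra and Gries \cite{MG}: whenever
$k$ distinct words of one length are in memory, remove the same weight from
each until one of them disappears. No word bears more than a fraction $1/k$ of
such a loss. For $M\ge2$ the removed words would have gone on to produce
longer words, and these are lost too. However,
\begin{quote}
\emph{appending a common suffix to $k$ distinct words of equal length gives
$k$ distinct words of equal length.}
\end{quote}
So every later loss is again shared equally among $k$ words, and
$k=\lceil1/\epsilon\rceil$ gives the theorem.

\subsection{Related work and contributions}
Three lines of work lie behind this note.
\begin{enumerate}
\item The features are those of Chen \cite{Chen} and, in the discrete version,
of Kir\'aly and Oberhauser \cite{KO}. The sketching theorem is due to
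\cite{LO} and extends the count-min sketch of Cormode and Muthukrishnan
\cite{CM}. Its proof passes through explicit formulas for the coordinates, a
computation of the bias, tail bounds, independent repetition and universal
hashing. We know of no other proof in the literature.
\item Cancelling $k$ distinct items is the idea of \cite{MG}. The weighted rule
used here is due to Berinde, Indyk, Cormode and Strauss \cite{BICS}; see also
\cite[Section 1.3.4]{ABL}. Agarwal et al.\ \cite{ACH} bound the error by the
discarded mass and deduce that such summaries can be added. For $M=1$ our
algorithm and its analysis are these known ones.
\item Kutzkov \cite{Ku} applies the same rule to a sum of non-negative outer
products, which is close to the case $M=2$. There the factors are supplied
exactly as input. Here one factor is the vector of lower moments, which the
algorithm itself knows only approximately.
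\end{enumerate}
Our contribution is the observation that the form of the Misra--Gries error is
preserved by \emph{multiplication} in feature space. This reduces the theorem
to one elementary lemma and one induction. It also carries out, for the
Misra--Gries summary, the suggestion in \cite[Remark 3]{LO} to treat classical
sketches other than count-min.

The statement in \cite{LO} names its hashing algorithm. To cover that clause
too, Section \ref{sec:hash} verifies the hashing algorithm directly. That
verification is the count-min argument of \cite{CM,LO}, shortened by a
substitution identity, and the new proof does not depend on it.

\section{From events to ordered moments}

\subsection{Features}
Fix $M\ge1$. Write $|w|$ for the length of a word $w$ over $A$, and $1$ for
the empty word. We work with polynomials
\[
f=\sum_{|w|\le M}f_w\,w,\qquad f_w\in\mathbb R.
\]
Words are multiplied by concatenation, and words longer than $M$ are set to
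zero. This truncation does not affect the coefficients of the remaining words.
We write $f\ge0$ if every $f_w\ge0$.

A \emph{stream} is a finite sequence $\sigma=(\sigma_i)_{i=1}^L$ with
$\sigma_i=(\lambda_i,a_i)\in\mathbb R_{>0}\times A$. Its features are
\[
\Phi(\sigma)=p(\sigma_1)\cdots p(\sigma_L),\qquad
p(\lambda,a)=\sum_{j=0}^Mc_j\lambda^ja^j,
\]
where the \emph{event map} $p$ is either of the two used in \cite{LO}, namely
$1+\lambda a$ or $\exp(\lambda a)$. In both cases $0\le c_j\le1/j!$.

\subsection{Norms and memory}
The mass of $f$ at length $m$ is
\[
\norm{f}{m}=\sum_{|w|=m}|f_w|.
\]
It is additive on non-negative polynomials.

As in \cite{LO}, memory is counted in units that hold one real number each. We
charge one unit for a coefficient, a letter or a hash seed. Thus a word of
length $m$ together with its coefficient costs $m+1$ units. Logarithms are to
base $2$.

\section{Sketching by cancellation}

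The first assertion below is the theorem of Lyons and Oberhauser. Part
(\ref{it:det}) proves it in a stronger form, and part (\ref{it:hash}) is their
clause about the algorithm.

\begin{thm}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$ and $r=\lceil-\log\delta\rceil$. With one pass
over a stream $\sigma$, $O(\epsilon^{-M}r)$ memory units and at most
$r\log|A|$ random bits, one can compute a sketch $\hat\Phi(\sigma)$ such that
\begin{equation}\label{eq:prob}
\mathbb P\Bigl(\bigl|\hat\Phi_w(\sigma)-\Phi_w(\sigma)\bigr|
>\epsilon\norm{\Phi(\sigma)}{|w|}\Bigr)<\delta
\qquad\text{for every }|w|\le M.
\end{equation}
More precisely:
\begin{enumerate}
\item\label{it:det} Algorithm \ref{alg:cancel} below uses $O(M^2/\epsilon)$
memory units and no random bits, and its output always satisfies
\begin{equation}\label{eq:det}
0\le\Phi_w(\sigma)-\hat\Phi_w(\sigma)\le\epsilon\norm{\Phi(\sigma)}{|w|}
\qquad\text{for all }|w|\le M.
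\end{equation}
\item\label{it:hash} The hashing algorithm of \cite{LO} also achieves
\eqref{eq:prob}, with $O(\epsilon^{-M}r)$ memory units and at most $r\log|A|$
random bits.
\end{enumerate}
\end{thm}

The error can be restated using the total weight
$\Vert\sigma\Vert=\sum_i\lambda_i$.

\begin{cor}
In \eqref{eq:prob} and \eqref{eq:det}, the norm may be replaced by
$\Vert\sigma\Vert^{|w|}/|w|!$.
\end{cor}

\begin{proof}
Substituting one variable $x$ for all letters gives, up to degree $M$,
\begin{equation}\label{eq:mass}
\sum_m\norm{\Phi(\sigma)}{m}x^m=\prod_{i=1}^Lp(\lambda_i,x).
\end{equation}
The coefficients on the right are at most those of $\exp(\Vert\sigma\Vert x)$.
\end{proof}

Two comments on the statement:
\begin{itemize}
\item The constant in $O(\epsilon^{-M}r)$ may depend on $M$, as it does in
\cite{LO}. The constant in $O(M^2/\epsilon)$ is absolute, and
$M^2/\epsilon\le3\epsilon^{-M}$ whenever $\epsilon\le1/2$.
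\item The display in \cite[Theorem 10]{LO} has $\norm{\Phi(\sigma)}{M}$ for all
$|w|\le M$. The index there must be read as $|w|$. This is the version proved
in \cite[Propositions 19 and 23]{LO}, and the literal version is false for
shorter words; see Remark \ref{rem:norm}.
\end{itemize}

\subsection{Blocks}
Put $k=\lceil1/\epsilon\rceil\ge2$.

\begin{defn}
A \emph{block} is a polynomial $c(w_1+\cdots+w_k)$, where $c\ge0$ and
$w_1,\ldots,w_k$ are distinct words of the same length, at most $M$. We count
$0$ as a sum of blocks.
\end{defn}

\begin{lem}\label{lem:blocks}
Let $E$ be a sum of blocks. Then
\begin{enumerate}
\item\label{it:flat} $0\le E_w\le\frac1k\norm{E}{|w|}$ for every $|w|\le M$;
\item\label{it:ideal} $Ef$ and $fE$ are sums of blocks for every $f\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
By additivity we may take $E=c(w_1+\cdots+w_k)$ and $f=dv$, with $d\ge0$ and
$v$ a word. If $w$ is one of the $w_i$, then $E_w=c$ and $\norm{E}{|w|}=kc$.
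Otherwise $E_w=0$. This proves (\ref{it:flat}). The words $w_1v,\ldots,w_kv$
are distinct and of equal length, so $Ef=cd(w_1v+\cdots+w_kv)$ is a block or
zero. The same holds for $fE$.
\end{proof}

\subsection{Sketching the features}
Algorithm \ref{alg:cancel} multiplies the current summary $S$ by
$p(\lambda,a)$, one term at a time, and subtracts a block whenever it can. A
polynomial is stored as the list of its words with non-zero coefficients,
together with those coefficients.

\begin{algorithm}[ht]
\caption{The cancellation sketch}\label{alg:cancel}
\begin{algorithmic}
\State $S\gets1$
\For{each event $(\lambda,a)$ of the stream}
  \State $T\gets0$
  \For{each word $u$ stored in $S$ and each $j=0,\ldots,M-|u|$}
    \State $T\gets T+(S_uc_j\lambda^j)\,ua^j$
    \If{$T$ stores $k$ words $w_1,\ldots,w_k$ of the same length}
      \State $T\gets T-(\min_iT_{w_i})(w_1+\cdots+w_k)$
    \EndIf
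  \EndFor
  \State $S\gets T$
\EndFor
\State \textbf{return} $\hat\Phi(\sigma)=S$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}(\ref{it:det})]
An addition creates at most one word. A subtraction deletes at least one word
and leaves all coefficients non-negative. Hence $S,T\ge0$ throughout, and
neither ever stores more than $k$ words of one length. Together they occupy at
most $2k\sum_{m=0}^M(m+1)=O(M^2/\epsilon)$ units.

We claim that, after each event, the features $\Phi$ of the stream read so far
satisfy
\begin{equation}\label{eq:inv}
\Phi=S+E,\qquad E\text{ a sum of blocks}.
\end{equation}
Initially $\Phi=S=1$. When the next event $(\lambda,a)$ has been processed,
$S\,p(\lambda,a)=T+D$, where $D$ is the sum of the blocks just subtracted.
Therefore
\[
\Phi\,p(\lambda,a)=T+\bigl(D+E\,p(\lambda,a)\bigr),
\]
and the bracket is a sum of blocks by Lemma \ref{lem:blocks}(\ref{it:ideal}).
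This proves the claim. Lemma \ref{lem:blocks}(\ref{it:flat}) and $S\ge0$ now
give
\[
0\le\Phi_w-S_w=E_w\le\tfrac1k\norm{E}{|w|}\le\epsilon\norm{\Phi}{|w|}.
\]
This is \eqref{eq:det}. In particular the probability in \eqref{eq:prob} is
zero.
\end{proof}

\begin{example}
Take $M=k=2$, $p(\lambda,a)=1+\lambda a$ and $\sigma=((2,a),(1,b),(1,a))$. The
successive summaries are $1+2a$, then $1+a+2ab$, then $1+2a+ab$. The block
$a+b$ is removed at the second event and $aa+ab$ at the third. Accordingly
\[
\Phi(\sigma)=(1+2a+ab)+(a+b)+(aa+ba)+(aa+ab).
\]
The block $aa+ba=(a+b)a$ was never in memory. It is the later loss caused by
removing $a+b$.
\end{example}

\subsection{Hashed streams}\label{sec:hash}
We recall the algorithm of \cite{LO}. Take an alphabet $B$ with
$2/\epsilon\le|B|<4/\epsilon$, and independent random maps
$H_1,\ldots,H_r\colon A\to B$ such that\footnote{The bound $|B|\ge2/\epsilon$
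and the number $r$ of maps are taken from the proof of
\cite[Proposition 23]{LO}. The pseudocode there has $\lceil1/\epsilon\rceil$
letters.}
\begin{equation}\label{eq:univ}
\mathbb P\bigl(H_j(a)=H_j(a')\bigr)\le1/|B|\qquad\text{for }a\ne a'.
\end{equation}
The maps act on words letter by letter. The algorithm maintains the $r$
products $\prod_ip(\lambda_i,H_j(a_i))$, which takes
$O(r|B|^M)=O(\epsilon^{-M}r)$ units. Its estimate $\hat\Phi_w$ is the minimum
over $j$ of the coefficient of $H_j(w)$ in the $j$th product.

\begin{proof}[Proof of Theorem \ref{thm:main}(\ref{it:hash})]
Write $\Phi=\Phi(\sigma)$ and $t=\epsilon\norm{\Phi}{|w|}$. Substitution of
letters respects multiplication, so the $j$th product is
$\sum_v\Phi_vH_j(v)$. Hence
\[
\hat\Phi_w-\Phi_w=\min_jX_j,\qquad
X_j=\sum_{v\ne w,\ |v|=|w|}\Phi_v\,1_{H_j(v)=H_j(w)}\ge0.
\]
Each such $v$ differs from $w$ in some position, so \eqref{eq:univ} gives
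$\mathbb EX_j\le t/2$. Thus $\mathbb P(X_j>t)<1/2$, since otherwise
$\mathbb EX_j>t/2$. By independence,
$\mathbb P(\min_jX_j>t)<2^{-r}\le\delta$.

It remains to realize \eqref{eq:univ} with at most $\log|A|$ bits per map. The
family in \cite[Example 21]{LO} uses about twice as many, so we take a variant
of standard linear hashing (cf.\ \cite{CW}). Let $B=\mathbb F_2^b$ with
$b=\lceil\log(2/\epsilon)\rceil$. If $|A|\le|B|$, use a fixed injection.
Otherwise choose $n\ge b$ with $2^n<|A|\le2^{n+1}$, and regard $A$ as a subset
of $\mathbb F_{2^n}\times\mathbb F_2$. Fix a linear surjection
$\pi\colon\mathbb F_{2^n}\to B$ and a non-zero $e\in B$. Draw
$z\in\mathbb F_{2^n}$ uniformly, using $n<\log|A|$ bits, and set
\[
H(x,y)=\pi(zx)+ye.
\]
If $x\ne x'$, then $z(x-x')$ is uniform, so $(x,y)$ and $(x',y')$ collide with
probability $1/|B|$. If $x=x'$ and $y\ne y'$, they never collide.
\end{proof}

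\begin{rem}\label{rem:norm}
The hashing algorithm does not satisfy \eqref{eq:prob} with $\norm{\Phi}{M}$
in place of $\norm{\Phi}{|w|}$. Let $M=2$, and let $\sigma$ contain each letter
once, with weight $\lambda$. Under each $H_j$, at most $|B|$ letters avoid a
collision. So all but at most $r|B|$ letters are overestimated by at least
$\lambda$. By averaging, some fixed letter has such an error with probability
at least $1-r|B|/|A|$, which exceeds $\delta$ when $|A|$ is large. Yet
$\epsilon\norm{\Phi}{2}\le\epsilon\lambda^2|A|^2/2<\lambda$ once $\lambda$ is
small enough.
\end{rem}

\section{Applications: heavy patterns and concatenated streams}

\subsection{Heavy patterns}
By \eqref{eq:det}, every word with $|w|\le M$ and
$\Phi_w>\epsilon\norm{\Phi}{|w|}$ has $S_w>0$. The heavy patterns therefore
all appear in the stored list, and no search through the words is needed. The
masses $\norm{\Phi}{m}$ can be maintained exactly in $O(M)$ further units by
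\eqref{eq:mass}. If an estimate from above is wanted, as in \cite{LO}, then
$S_w+\epsilon\norm{\Phi}{|w|}$ is one, with the same error bound.

\subsection{Concatenated streams}
Suppose that two streams have been sketched separately, so that
$\Phi(\sigma)=S+E$ and $\Phi(\tau)=S'+E'$ as in \eqref{eq:inv}. Their
concatenation has features
\[
\Phi(\sigma)\Phi(\tau)=SS'+\bigl(SE'+E\,\Phi(\tau)\bigr),
\]
and the bracket is a sum of blocks by Lemma \ref{lem:blocks}(\ref{it:ideal}).
Multiplying out $SS'$ term by term with the cancellation rule thus gives a
summary that again satisfies \eqref{eq:inv}, with the same bound on its size.
Consecutive pieces of a stream can be sketched in parallel and combined in any
bracketing, and \eqref{eq:det} still holds. For $M=1$ this is the mergeability
of \cite{ACH}.

\begin{rem}
Positivity of the weights is essential to the argument. It is also a
hypothesis of \cite[Theorem 10]{LO}. We make no claim about the extensions to
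signed weights suggested in \cite[Remarks 2 and 12]{LO}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ACH} P.~K. Agarwal, G. Cormode, Z. Huang, J.~M. Phillips, Z. Wei and
K. Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.} 38(4), 2013.

\bibitem{ABL} D. Anderson, P. Bevan, K. Lang, E. Liberty, L. Rhodes and
J. Thaler. A high-performance algorithm for identifying frequent items in data
streams. arXiv:1705.07001, 2017.

\bibitem{BICS} R. Berinde, P. Indyk, G. Cormode and M.~J. Strauss.
Space-optimal heavy hitters with strong error bounds. \emph{ACM Trans.
Database Syst.} 35(4), 2010.

\bibitem{CW} J.~L. Carter and M.~N. Wegman. Universal classes of hash
functions. \emph{J. Comput. System Sci.} 18:143--154, 1979.

\bibitem{Chen} K.-T. Chen. Integration of paths---a faithful representation of
paths by noncommutative formal power series. \emph{Trans. Amer. Math. Soc.}
89:395--407, 1958.

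\bibitem{CM} G. Cormode and S. Muthukrishnan. An improved data stream summary:
the count-min sketch and its applications. \emph{J. Algorithms} 55:58--75,
2005.

\bibitem{KO} F.~J. Kir\'aly and H. Oberhauser. Kernels for sequentially
ordered data. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{Ku} K. Kutzkov. Deterministic algorithms for skewed matrix products.
arXiv:1209.4508, 2012.

\bibitem{LO} T. Lyons and H. Oberhauser. Sketching the order of events.
arXiv:1708.09708, 2017.

\bibitem{MG} J. Misra and D. Gries. Finding repeated elements. \emph{Sci.
Comput. Programming} 2:143--152, 1982.

\end{thebibliography}

\end{document}
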